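\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\Dtr}{\mathcal{D}_{\mathrm{train}}}

\title{\bf A Counting Proof of Consistency for Conformal and $k$NN Prediction Balls in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the consistency theorems of Lugosi and Matabuena for prediction balls in metric spaces. One argument covers the conformal algorithm, the $k$NN algorithm, and the data-driven choice of $k$. Each calibration residual is compared with two population quantiles at its own predictor, which reduces consistency to counting a few bad neighbors. In the homoscedastic case the count is Markov's inequality. In the heteroscedastic case it is a greedy selection among finitely many points. Beyond elementary probability, only Hoeffding's inequality and Lusin's theorem are quoted. The hypotheses are slightly weaker than the original ones, and distance ties are allowed.
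\end{abstract}

\section{Introduction}

\subsection{Motivation and goal}

Lugosi and Matabuena \cite{LM} predict a metric-space-valued response by a ball. Its center is fitted on a training sample. Its radius is an empirical quantile of calibration residuals, taken either over the whole calibration sample or over the $k$ nearest neighbors of the query. Their main result is that this ball approaches the oracle ball without any smoothness assumption. It is stated for homoscedastic models in \cite[Theorem 3]{LM}, for general models in \cite[Theorem 5]{LM}, and for data-driven $k$ in \cite[Corollary 6]{LM}.

A proof has to deal with three difficulties:
\begin{enumerate}
\item The conditional law of the residual is only a measurable function of the predictor.
\item The fitted center is accurate only on average, while the radius is computed locally.
\item The number of neighbors may be chosen after looking at the residuals.
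\end{enumerate}
The goal here is to handle them together. The first two are confined to one small set of predictor values, and a count that is valid for all $k$ at once shows that few neighbors fall in that set.

\subsection{Notation and problem definition}

Let $(X,Y)$ take values in $\R^p\times\mathcal Y$, and let $\mu$ be the law of $X$. Write $\mathcal B(y,r)$ for the closed balls of a metric $d$ on $\mathcal Y$ (the metric $d_2$ of \cite{LM}). Let $m:\R^p\to\mathcal Y$ be the regression function. In \cite{LM} it is a conditional Fr\'echet mean, but that property is never needed. The maps and distances below are assumed to be jointly measurable in the data and their arguments.

Fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. Define the residual, its conditional distribution function, and its conditional quantiles by
\[
R=d(Y,m(X)),\qquad G(t,x)=\PP(R\le t\mid X=x),\qquad Q(u,x)=\inf\{t:G(t,x)\ge u\}.
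\]
For $0<u<1$, the function $Q$ is finite, nondecreasing and left-continuous in $u$. It is Borel in $x$, since $Q(u,x)\le t$ if and only if $G(t,x)\ge u$. The smallest and largest $\beta$-quantiles are
\[
q(x)=Q(\beta,x),\qquad q^+(x)=\lim_{u\downarrow\beta}Q(u,x).
\]
The \emph{oracle ball} is $C(x)=\mathcal B(m(x),q(x))$. The model is \emph{homoscedastic} if $G(t,x)$ does not depend on $x$.

The data $\mathcal D$ are i.i.d.\ copies of $(X,Y)$, independent of $(X,Y)$. They consist of a training sample $\Dtr$ and a calibration sample $(X_i,Y_i)_{i=1}^n$. Limits are taken as both sample sizes tend to infinity. For an estimator $\wt m$ computed from $\Dtr$, put
\[
\Delta(x)=d(\wt m(x),m(x)),\qquad R_i=d(Y_i,m(X_i)),\qquad \wt R_i=d(Y_i,\wt m(X_i)),
\]
and $\wt R=d(Y,\wt m(X))$. The space $\mathcal Y$ enters the proof only through the triangle inequalities
\begin{equation}\label{eq:tri}
|\wt R_i-R_i|\le\Delta(X_i),\qquad |\wt R-R|\le\Delta(X).
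\end{equation}

\begin{definition}
As in \cite[Definition 3]{LM}, an estimated region $\wt C$ is \emph{consistent} if $\PP(Y\in\wt C(X)\triangle C(X)\mid\mathcal D)\to0$ in probability. This variable lies in $[0,1]$, so an equivalent requirement is
\[
\PP\bigl(Y\in\wt C(X)\triangle C(X)\bigr)\to0 .
\]
\end{definition}

\subsection{Contributions}

The contribution is the proof, which is given in full in Appendix~\ref{app:main}. Three choices make it short.
\begin{enumerate}
\item Each residual is compared with quantiles at \emph{its own} predictor. The resulting indicators have conditional means bounded by fixed constants, wherever the neighbors lie. No conditional distribution function is estimated, and no convergence of empirical quantiles is proved.
\item The points where $\wt m$ is inaccurate are added to the exceptional set of Lusin's theorem. The geometry of $\R^p$ is then used once, on this one set.
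\item The concentration bound and the geometric bound are uniform in $k$. The data-driven case therefore needs no further argument.
\end{enumerate}

\subsection{General view of existing proofs}

The algorithms first appeared in \cite{LM24}, and the $k$NN version builds on the prediction intervals of Gy\"orfi and Walk \cite{GW}. The main text of \cite{LM} analyzes them by separating the error of the center from the error of the estimated quantile. The proofs are in an appendix that was not available to me, and I know of no later proof. My comparison is therefore with the standard way of carrying out that plan.

That route starts with Stone's cone lemma and his consistency theorem \cite{Stone}; see \cite{GPWW} for a current account. One deduces that the local empirical distribution function of the true residuals converges. One then uses the cone lemma again to pass to estimated residuals, inverts to obtain convergence of quantiles, and bounds the symmetric difference. A selected $k$ requires a uniform version of these steps, since convergence in probability along every deterministic sequence does not by itself control a random one. The proof below replaces this chain by two counts. It uses neither Stone's results nor a differentiation theorem for measures.

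The individual devices are not new. The greedy selection in Lemma~\ref{lem:cover} is the finite form of Besicovitch's covering argument \cite{Bes}. The closest earlier work is that of Collins, Kumari and Pestov \cite{CKP}, who prove consistency of the $k$NN classifier from Lusin's theorem and a finite-sample inequality of the same Hardy--Littlewood type. Exchanging the query with the sample points is Stone's idea, and the shrinking of neighborhoods goes back to Cover and Hart \cite{CH}. Deviation bounds that are uniform in $k$ are used for adaptive rules in \cite{BDFM}. Comparison with oracle regions at nearby levels is familiar in conformal inference; see \cite{Lei} and \cite[Lemma 3]{Lap}.

\section{Mathematical models}

Both procedures of \cite{LM} are instances of the following algorithm. Neighbors are measured in an arbitrary norm $\|\cdot\|$ on $\R^p$; other metrics are treated in Section~\ref{sec:metric}. The number $k\in\{1,\dots,n\}$ may be any measurable function of the data and the query. The levels $\beta_n\in(0,1]$ are deterministic and tend to $\beta$.

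\begin{algo}[Prediction ball at $x$]\label{alg}\leavevmode
\begin{enumerate}
\item Order the calibration indices by increasing $\|X_i-x\|$, breaking ties by index. Let $N_\ell(x)$ consist of the first $\ell$ of them.
\item Compute $\wt q(x)=\inf\bigl\{t:\#\{i\in N_k(x):\wt R_i\le t\}\ge\beta_nk\bigr\}$.
\item Return $\wt C(x)=\mathcal B(\wt m(x),\wt q(x))$.
\end{enumerate}
\end{algo}

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item $\Delta(X)\to0$ in probability.
\item $\PP\bigl(q(X)\le R\le q^+(X)\bigr)=0$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:ass}
Both conditions follow from the hypotheses of \cite{LM}. There, $\E(\Delta(X)\mid\Dtr)\to0$ in probability, so for every $\eta>0$,
\[
\PP(\Delta(X)>\eta)\le\E\min\bigl\{1,\eta^{-1}\E(\Delta(X)\mid\Dtr)\bigr\}\to0 .
\]
It is also assumed there that, for almost every $x$, the $\beta$-quantile is unique and is a continuity point of $G(\cdot,x)$. Then $q(x)=q^+(x)$ and this point has no mass, which gives condition 2. Condition 2 also holds whenever $G(\cdot,x)$ is continuous, even if the quantile is not unique. No moment condition is needed.
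\end{remark}

\begin{definition}\label{def:bad}
For $0<\eta<\min(\alpha,\beta)/3$, put
\[
a(x)=Q(\beta-3\eta,x),\qquad b(x)=Q(\beta+3\eta,x).
\]
A neighbor $i\in N_k(X)$ is \emph{good} if
\[
\Delta(X_i)\le\eta,\qquad |a(X_i)-a(X)|\le\eta,\qquad |b(X_i)-b(X)|\le\eta,
\]
and \emph{bad} otherwise. Let $\pi(\eta)=\limsup_n\PP(\text{more than $\eta k$ neighbors are bad})$.
\end{definition}

\begin{lemma}\label{lem:count}
Suppose that Assumption~\ref{ass} holds, that $k\to\infty$ in probability, and that $\pi(\eta)\to0$ as $\eta\downarrow0$. Then $\wt C$ is consistent.
\end{lemma}

This is proved in Appendix~\ref{app:count}. It leaves only $\pi(\eta)$ to be bounded.

\subsection{Homoscedastic case}

The conformal algorithm is the choice $k=n$ and $\beta_n=\min\{1,\beta(1+1/n)\}$. By Remark~\ref{rem:ass}, the next statement contains \cite[Theorem 3]{LM}.

\begin{theorem}\label{th:homo}
If the model is homoscedastic and Assumption~\ref{ass} holds, then Algorithm~\ref{alg} with $k=n$ is consistent.
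\end{theorem}

\begin{proof}
Deferred to Appendix~\ref{app:homo}.
\end{proof}

\subsection{Heteroscedastic case}

The $k$NN algorithm is the choice $\beta_n=\beta$. The next statement contains \cite[Theorem 5]{LM}. It also contains \cite[Corollary 6]{LM}, where $k$ is selected from a random grid $\mathcal K_n$ with $\min\mathcal K_n\to\infty$ and $\max\mathcal K_n/n\to0$ in probability.

\begin{theorem}\label{th:hetero}
If Assumption~\ref{ass} holds, and $k\to\infty$ and $k/n\to0$ in probability, then Algorithm~\ref{alg} is consistent.
\end{theorem}

\begin{proof}
Deferred to Appendix~\ref{app:hetero}.
\end{proof}

The geometric input, proved in Appendix~\ref{app:cover}, is that a small set rarely takes a large share of any neighborhood.

\begin{lemma}\label{lem:cover}
For every Borel set $A\subset\R^p$ and every $\eta>0$,
\[
\PP\Bigl(X\notin A\ \text{ and }\ \#\{i\in N_\ell(X):X_i\in A\}\ge\eta\ell\ \text{ for some }1\le\ell\le n\Bigr)\le\frac{3^p\mu(A)}{\eta}.
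\]
\end{lemma}

\begin{remark}
Ties may be broken by any measurable rule based on the predictors and on independent random numbers. One then conditions on those numbers as well in Appendix~\ref{app:count}. One may also keep all tied points and take the empirical quantile of the enlarged set. This increases $k$ without changing the distance to the last neighbor. The proof still applies, because it uses $k/n\to0$ only to make that distance small.
\end{remark}

\subsection{Predictors in general metric spaces}\label{sec:metric}

The proofs of Lemma~\ref{lem:count} and Theorem~\ref{th:homo} use no property of $\R^p$. Theorem~\ref{th:hetero} needs some restriction on the metric, since nearest-neighbor rules can fail in general metric spaces \cite{CG}, and even for a metric on the real line \cite{Pes}. For deterministic $k$, Lemma~\ref{lem:count} yields the theorem in every case in which it is true. The following supplement makes this precise. It is not used in the main proof.

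\begin{proposition}\label{prop:metric}
Let $\mu$ be a Borel probability measure on a separable metric space, let $k\to\infty$ be deterministic, and let $\beta_n=\beta$. Put $F_n(A)=k^{-1}\#\{i\in N_k(X):X_i\in A\}$. Algorithm~\ref{alg} is consistent for all models with predictor law $\mu$ that satisfy Assumption~\ref{ass} if and only if
\begin{equation}\label{eq:dens}
F_n(A)\to\mathbb I\{X\in A\}\quad\text{in probability, for every Borel set }A.
\end{equation}
\end{proposition}

\begin{proof}
Deferred to Appendix~\ref{app:metric}.
\end{proof}

\section{Discussion}

An empirical quantile tolerates a small fraction of arbitrary values, at the price of a small shift in its level. This is why it suffices to count the bad neighbors, without measuring how wrong their residuals are, and why no moments appear. The two algorithms differ only in how the count is made. The dimension enters through the constant $3^p$ alone.

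This note concerns consistency for independent data. It does not address the rates of convergence or the time-series extension in \cite{LM}.

\appendix

\section{Proof of the consistency theorems}\label{app:main}

Two textbook facts are quoted.
\begin{itemize}
\item \emph{Hoeffding's inequality} \cite{Hoe}. A sum of $\ell$ independent indicators exceeds its mean by more than $\eta\ell$ with probability at most $e^{-2\ell\eta^2}$. The same bound holds for the lower tail.
\item \emph{Lusin's theorem.} If $f:\R^p\to\R^2$ is Borel and $\delta>0$, there is a compact set $K$ with $\mu(K^c)\le\delta$ such that $f|_K$ is continuous.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

Fix $\eta$. Given $X,X_1,\dots,X_n$, the sets $N_\ell(X)$ are fixed and the $R_i$ are independent. The event $R_i\le b(X_i)$ has conditional probability at least $\beta+3\eta$, and the event $R_i<a(X_i)$ has conditional probability at most $\beta-3\eta$. Apply Hoeffding's inequality to $N_\ell(X)$ for each $\ell\ge L$ and take a union bound. The inequalities
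\begin{equation}\label{eq:counts}
\begin{aligned}
\#\{i\in N_k(X):R_i\le b(X_i)\}&\ge(\beta+2\eta)k,\\
\#\{i\in N_k(X):R_i<a(X_i)\}&\le(\beta-2\eta)k
\end{aligned}
\end{equation}
then hold except with probability at most $\PP(k<L)+2\sum_{\ell\ge L}e^{-2\ell\eta^2}$. Since $L$ is arbitrary, they hold with probability tending to one. So do $\Delta(X)\le\eta$ and $|\beta_n-\beta|<\eta$.

Suppose that all of these hold and that at most $\eta k$ neighbors are bad. By \eqref{eq:tri}, a good neighbor satisfies
\[
R_i\le b(X_i)\ \Longrightarrow\ \wt R_i\le b(X)+2\eta,
\qquad
\wt R_i<a(X)-2\eta\ \Longrightarrow\ R_i<a(X_i).
\]
By \eqref{eq:counts}, at least $(\beta+\eta)k$ neighbors therefore have $\wt R_i\le b(X)+2\eta$, and at most $(\beta-\eta)k$ have $\wt R_i<a(X)-2\eta$. Hence
\[
a(X)-2\eta\le\wt q(X)\le b(X)+2\eta .
\]
Also $|\wt R-R|\le\eta$ and $a\le q\le b$. So $Y$ lies in both balls if $R<a(X)-3\eta$, and in neither if $R>b(X)+3\eta$. This proves
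\[
\limsup_n\PP\bigl(Y\in\wt C(X)\triangle C(X)\bigr)\le\pi(\eta)+\PP\bigl(a(X)-3\eta\le R\le b(X)+3\eta\bigr).
\]
As $\eta\downarrow0$, the last event decreases to $\{q(X)\le R\le q^+(X)\}$, which has probability zero. \qed

\subsection{Proof of Theorem~\ref{th:homo}}\label{app:homo}

The functions $a$ and $b$ are constant, so $i$ is bad exactly when $\Delta(X_i)>\eta$. The expected fraction of bad indices among $1,\dots,n$ is $\PP(\Delta(X)>\eta)\to0$. Markov's inequality gives $\pi(\eta)=0$, and Lemma~\ref{lem:count} applies. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

Put $X_0=X$ and $I=\{0\le i\le n:X_i\in A\}$. A \emph{neighborhood} of $j$ is a nonempty set $M\subset\{0,\dots,n\}\setminus\{j\}$ such that every point indexed outside $M\cup\{j\}$ is at least as far from $X_j$ as every point indexed in $M$. Call $j\notin I$ \emph{exposed} if it has a neighborhood $M_j$ with $|M_j\cap I|\ge\eta|M_j|$. On the event in the lemma, $0$ is exposed. All $n+1$ indices are exposed with the same probability, and $\E|I|=(n+1)\mu(A)$. It thus suffices to show that at most $3^p|I|/\eta$ indices are exposed.

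Scan the exposed indices in order of decreasing radius $r_j=\max_{i\in M_j}\|X_i-X_j\|$. Keep an index unless it lies in $M_j$ for some $j$ already kept. A kept $j$ accounts for at most $|M_j|$ exposed indices, itself included, because $M_j$ meets $I$. Therefore
\[
\#\{\text{exposed indices}\}\le\sum_{j\text{ kept}}|M_j|\le\frac1\eta\sum_{j\text{ kept}}|M_j\cap I|.
\]

It remains to check that each $i\in I$ lies in at most $3^p$ kept sets. Translate so that $X_i=0$. If $i\in M_j\cap M_{j'}$ and $j$ was kept before $j'$, then $j'\notin M_j$ and $r_j\ge r_{j'}$, so
\[
\|X_j-X_{j'}\|\ge r_j\ge\max\{\|X_j\|,\|X_{j'}\|\}.
\]
Both points lie outside $A$, so they are nonzero. Write them, in a suitable order, as $su$ and $tv$ with $\|u\|=\|v\|=1$ and $s\ge t>0$. Then $s\le\|su-tv\|\le s-t+t\|u-v\|$, which gives $\|u-v\|\ge1$. The open balls of radius $1/2$ around the unit vectors $X_j/\|X_j\|$, for kept $j$ with $i\in M_j$, are thus disjoint. They lie in a ball of radius $3/2$, so by volume there are at most $3^p$ of them. \qed

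\subsection{Proof of Theorem~\ref{th:hetero}}\label{app:hetero}

Fix $\eta$. By Lusin's theorem, choose a compact $K$ with $\mu(K^c)\le\eta^2$ on which $a$ and $b$ are continuous. Choose $h>0$ such that each of them changes by at most $\eta$ between points of $K$ at distance at most $h$. Put
\[
A=K^c\cup\{x:\Delta(x)>\eta\}.
\]
This set depends only on $\Dtr$, so Lemma~\ref{lem:cover} applies conditionally on $\Dtr$. The probability that $A$ contains $X$, or at least $\eta k$ of its $k$ neighbors, is therefore at most
\[
(1+3^p/\eta)\,\E\mu(A)\le(1+3^p/\eta)\bigl(\eta^2+\PP(\Delta(X)>\eta)\bigr)=\eta^2+3^p\eta+o(1).
\]

By the law of large numbers, the fraction of calibration points within distance $h$ of $X$ converges in probability to $\mu\{x:\|x-X\|\le h\}$. This limit is almost surely positive, since $X$ lies in the support of $\mu$. As $k/n\to0$ in probability, all $k$ neighbors are within distance $h$ of $X$ with probability tending to one. When they are, and $X\notin A$, every neighbor outside $A$ is good. Hence $\pi(\eta)\le\eta^2+3^p\eta$, and Lemma~\ref{lem:count} applies. \qed

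\section{Proof of Proposition~\ref{prop:metric}}\label{app:metric}

\emph{Sufficiency.} Fix $\eta$ and partition the predictor space into countably many Borel cells on which $a$ and $b$ vary by at most $\eta$. By \eqref{eq:dens} and dominated convergence over the cells, the fraction of neighbors outside the cell of $X$ tends to zero in probability.

It remains to show that $\E F_n(A_n)\to0$, where $A_n=\{x:\Delta(x)>\eta\}$ at stage $n$. Since $\E\mu(A_n)\to0$, it suffices to do so along subsequences with $\sum_n\E\mu(A_n)<\infty$. Only the law at each stage matters, so the whole sequence of training samples may be taken independent of $X$ and the calibration samples. Condition on this sequence and apply \eqref{eq:dens} to $\bigcup_{n\ge J}A_n$. Bounded convergence gives
\[
\limsup_n\E F_n(A_n)\le\sum_{n\ge J}\E\mu(A_n),
\]
which tends to zero as $J\to\infty$. Thus $\pi(\eta)=0$, and Lemma~\ref{lem:count} applies.

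\emph{Necessity.} Given $A$, take the real response $Y=S(U+\mathbb I\{X\notin A\})$, where $S$ is a fair sign, $U$ is uniform on $[0,1]$, and $S,U,X$ are independent. Take $\wt m=m=0$. This model satisfies Assumption~\ref{ass}, as well as the quantile and moment conditions of \cite{LM}. For $x\in A$ it has $q(x)=\beta$.

Fix $\eta\in(0,1)$ and choose $t\in(\beta,1)$ with $t(1-\eta)<\beta$. Given the predictors, the number of neighbors with $R_i\le t$ is binomial with parameters $kF_n(A)$ and $t$. If $F_n(A)\le1-\eta$, Chebyshev's inequality shows that it is below $\beta k$, and hence that $\wt q(X)\ge t$, with conditional probability $1-O(1/k)$. The two balls then disagree about $Y$ whenever $X\in A$ and $\beta<U\le t$. Therefore
\[
\PP\bigl(Y\in\wt C(X)\triangle C(X)\bigr)\ge(t-\beta)\,\PP\bigl(X\in A,\ F_n(A)\le1-\eta\bigr)-O(1/k).
\]
Consistency forces the probability on the right to vanish. Applying this to $A$ and to its complement gives \eqref{eq:dens}. \qed

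\end{document}
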